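# On the size of the exact penalty parameter for constrained $\ell_0$ regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li proved that the constrained $\ell_0$ regularization problem and a suitable penalty problem have the same optimal solutions once the penalty parameter exceeds a threshold. Their threshold depends on the data, is unbounded, and comes from an exhaustive search. We give an explicit parameter that is exact with any prescribed probability over the noise, for every matrix and every signal. For Gaussian noise and convex penalty functions, we determine the worst-case failure probability up to constant factors and find a sharp phase transition. For example, consider $s$-sparse signals in $\mathbb R^n$, $m$ measurements with noise variance $\tau^2$, the tolerance $\tau\sqrt m$, and the smooth penalty of Zhang and Li. In a wide range of $s$ and $n$, the least parameter that guarantees failure probability at most $\delta$ has order $s^2/(\tau\delta)^2$ when $m\ge(2+\varepsilon)s\log_2(en/s)$, and order $ms^2/(\tau\delta)^2$ when $m\le(2-\varepsilon)s\log_2(en/s)$.

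## 1. Introduction

In sparse reconstruction one observes
$$b=Ax^*+\eta, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ is known, $x^*$ is the signal and $\eta$ is random noise. Given a tolerance $\sigma>0$ and $p\in\{1,2\}$, the constrained $\ell_0$ regularization problem is
$$\min\{\|x\|_0:\|Ax-b\|_p\le\sigma,\ x\in\mathbb R^n\}. \tag{1.2}$$
It is NP-hard [11], and algorithms are often applied instead to a penalty problem
$$\min\{\|x\|_0+\lambda\phi(\|Ax-b\|_p):x\in\mathbb R^n\}. \tag{1.3}$$
We write $\widehat\Omega(\sigma)$ and $\Omega(\lambda)$ for the sets of global minimizers of (1.2) and (1.3). Problem (1.3) is *exact* if these sets coincide.

The least squares choice $\phi(z)=z^2/2$ is studied in [13, 16, 18], and it can miss the solutions of (1.2) for every $\lambda$. Zhang and Li [18] obtained exactness under the following assumption, which we make throughout.

**H1.** *The function $\phi:\mathbb R_+\to\mathbb R_+$ is continuous and nondecreasing, and its zero set is $[0,\sigma]$.*

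Their examples are $\phi_1(z)=(z^p-\sigma^p)_+$ and $\phi_2(z)=\frac12(z-\sigma)_+^2$. They proved that if (1.2) is feasible, then (1.3) is exact for all $\lambda$ above some $\lambda^*$ [18, Theorem 5.1 and Corollary 5.2].

This theorem does not say how to choose $\lambda$ in advance. The formula for $\lambda^*$ uses the best residual at each sparsity level, and these residuals already determine the optimal value of (1.2). Nor is there a bound valid for all data: if $m=n=1$, $A=1$ and $b>\sigma$, the threshold is $1/\phi(b)$. The size of $\lambda$ matters in practice. For $\phi_2$ and $p=2$, the standard proximal gradient step length is of order $1/(\lambda\|A\|_2^2)$.

Exact penalty results are also known for continuous non-Lipschitz objectives [2] and, locally, for cardinality constrained problems [14]. For mixed-integer linear programs a finite exact parameter exists [4] and can be computed in polynomial time [8], but it depends on the data and may be exponentially large. The work closest in spirit to ours is that of Beier and Vöcking [1]. They show that when the coefficients of a linear constraint in a binary program are random, all points that beat the optimum are likely to violate the constraint by an inverse polynomial amount. In (1.2) the constraint is nonlinear, the matrix is arbitrary, and only $b$ is random. We know of no earlier bound on $\lambda^*$ that is independent of $A$.

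Our results are expressed through a length $\Delta=\Delta(\lambda)$, defined in Section 2. For convex $\phi$ it solves $\lambda\phi(\sigma+\Delta)=1$.

- We bound the probability that (1.2) has an $s$-sparse feasible point while (1.3) is not exact. The bound is explicit, is proportional to $s\Delta$, and does not involve $A$, $x^*$ or $n$. It holds for every $\phi$ satisfying H1, both values of $p$, and general noise densities (Theorem 3.2).
- For $p=2$, convex $\phi$ and Gaussian noise of variance $\tau^2$, we show that the worst-case failure probability changes order at
$$s\log\frac{en}{s}=\frac m2\log\Big(1+\frac{m\tau^2}{\sigma^2}\Big).$$
In the ranges given in Theorem 4.1, it is of order $\min\{1,s\Delta/\tau\}$ below this curve and of order $\min\{1,s\sqrt m\,\Delta/\tau\}$ above it.
- Our lower bounds hold in a strong form: with the stated probability, (1.2) and (1.3) have no optimal solution in common.

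Section 2 gives a deterministic criterion for exactness, and Section 3 derives the general bound. Section 4 states the phase transition. Its upper and lower bounds are proved in Sections 5 and 6. Section 7 contains a small example and Section 8 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2. A criterion for exactness of problem (1.3)

In this section we show that exactness can fail only when $b$ lies in one of $s$ thin shells.

Let $V_S$ be the span of the columns of $A$ indexed by $S$, and put
$$r_k:=\min\{\|Ax-b\|_p:\|x\|_0\le k\}=\min_{\sharp S\le k}\operatorname{dist}_p(b,V_S).$$
The optimal value of (1.2) is $H(\sigma):=\min\{k:r_k\le\sigma\}$. Fix an integer $s\ge1$.

**Definition 2.1.** For $\lambda>0$, let
$$\Delta=\Delta(\lambda):=\sup\{(z-\sigma)/j:\ z\ge\sigma,\ j\in\{1,\dots,s\},\ \lambda\phi(z)\le j\}.$$

By H1, $\Delta(\lambda)\to0$ as $\lambda\to\infty$. Our upper bounds are trivial if $\Delta=\infty$, so we assume that it is finite. A convex $\phi$ is strictly increasing on $[\sigma,\infty)$ and satisfies $\phi(\sigma+jt)\ge j\phi(\sigma+t)$ for $t\ge0$. In that case $\Delta$ is the unique solution of $\lambda\phi(\sigma+\Delta)=1$.

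For $0\le j<s$, define
$$D_j:=\min_{0\le k\le j}\{r_k-(j-k)\Delta\}=\min_{\sharp S\le j}\{\operatorname{dist}_p(b,V_S)-(j-\sharp S)\Delta\}. \tag{2.1}$$
Item (i) below restates the threshold of [18].

**Lemma 2.2.** *Suppose that $r_s\le\sigma$.*

*(i) Problem (1.3) is exact if and only if $k+\lambda\phi(r_k)>H(\sigma)$ for all $k<H(\sigma)$.*

*(ii) If (1.3) is not exact, then $\sigma<D_j\le\sigma+\Delta$ for some $0\le j<s$.*

*(iii) If $\phi$ is convex and $\sigma<r_k<\sigma+\Delta$ for some $k$, then $\Omega(\lambda)\cap\widehat\Omega(\sigma)=\emptyset$.*

*Proof.* Write $H=H(\sigma)\le s$. On the feasible region of (1.2), the objective of (1.3) equals $\|x\|_0$. At infeasible points with $\|x\|_0\ge H$ it exceeds $H$. Thus exactness holds if and only if the objective exceeds $H$ whenever $\|x\|_0<H$. This is Item (i).

If exactness fails, then $\lambda\phi(r_k)\le H-k$ for some $k<H$. Hence $r_k\le\sigma+(H-k)\Delta$, and so $D_{H-1}\le\sigma+\Delta$. Let $j\le H-1$ be the least index with $D_j\le\sigma+\Delta$. With $D_{-1}:=\infty$, we have $D_j=\min\{r_j,D_{j-1}-\Delta\}>\sigma$. This proves Item (ii).

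In Item (iii) we have $k<H$ and $k+\lambda\phi(r_k)<k+1\le H$. So no feasible point of (1.2) solves (1.3). ∎

## 3. A penalty parameter valid for all matrices

We now estimate the probability of the shells in Lemma 2.2. Let $p'$ be the exponent conjugate to $p$.

We use a weighted form of Nayar's inequality for parallel sets [12], which rests on work of Stachó [17]. The reduction to Voronoi cells of a finite set also appears in [6].

**Lemma 3.1.** *Let $E\subseteq\mathbb R^m$ be nonempty and let $f\ge0$ be locally Lipschitz. Then*
$$\int_{\{\sigma<\operatorname{dist}_p(\cdot,E)\le\sigma+\Delta\}}f\ \le\ \Delta\int_{\mathbb R^m}\Big(\frac m\sigma f+\|\nabla f\|_{p'}\Big).$$

*Proof.* First let $E=\{z_1,\dots,z_N\}$. Let $Q_i$ be the set of points whose nearest element of $E$ with least index is $z_i$. If $z\in Q_i$ and $z'\in[z_i,z]$, the triangle inequality shows that $z_i$ is nearest to $z'$, and that every element nearest to $z'$ is also nearest to $z$. Hence $Q_i$ is star-shaped about $z_i$.

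Write Lebesgue measure as $t^{m-1}\,dt\,d\nu(\theta)$, where $\|\theta\|_p=1$. Under the measure $f\,dz$, the distance to $E$ has density
$$\varrho(t)=\sum_i\int \mathbf 1\{z_i+t\theta\in Q_i\}\,t^{m-1}f(z_i+t\theta)\,d\nu(\theta).$$
For almost every $\theta$, differentiating $\rho^mf(z_i+\rho\theta)$ gives
$$t^mf(z_i+t\theta)\le\int_0^t\rho^{m-1}\big(mf+t\|\nabla f\|_{p'}\big)(z_i+\rho\theta)\,d\rho.$$
The cells are disjoint and star-shaped, so $t\varrho(t)\le\int(mf+t\|\nabla f\|_{p'})$. Integrating $\varrho$ over $(\sigma,\sigma+\Delta]$ proves the finite case.

In general, choose finite sets $E_N\subseteq E$ with $\operatorname{dist}_p(\cdot,E_N)\downarrow\operatorname{dist}_p(\cdot,E)$. Apply Fatou's lemma to the open shell of width $\Delta'>\Delta$, and let $\Delta'\downarrow\Delta$. ∎

**Theorem 3.2.** *Let $\phi$ satisfy H1 and let $\eta$ have a locally Lipschitz density $f$. Put $\Gamma:=m/\sigma+\int\|\nabla f\|_{p'}$. Then for every $A$, $x^*$, $s\ge1$ and $\lambda>0$,*
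$$\mathbb P\big(r_s\le\sigma\ \text{and}\ \Omega(\lambda)\ne\widehat\Omega(\sigma)\big)\le s\,\Gamma\,\Delta(\lambda).$$

*Proof.* Let $E_j$ be the union, over $\sharp S\le j$, of the closed $(j-\sharp S)\Delta$-neighborhoods of $V_S-Ax^*$. By (2.1), $\operatorname{dist}_p(\eta,E_j)=\max\{D_j,0\}$. Lemma 3.1 gives $\mathbb P(\sigma<D_j\le\sigma+\Delta)\le\Gamma\Delta$. Sum over $j$ and use Item (ii) of Lemma 2.2. ∎

For $s=m$, the condition $r_s\le\sigma$ just says that (1.2) is feasible, as assumed in [18]. If $\|x^*\|_0\le s$, it holds whenever $\|\eta\|_p\le\sigma$.

We have $\Delta\le1/(p\lambda\sigma^{p-1})$ for $\phi_1$ and $\Delta=\sqrt{2/\lambda}$ for $\phi_2$. This gives explicit parameters.

**Corollary 3.3.** *The probability in Theorem 3.2 is at most $\delta$ in each of the following cases:*

*(i) $\phi=\phi_1$ and $\lambda\ge s\Gamma/(p\sigma^{p-1}\delta)$;*

*(ii) $\phi=\phi_2$ and $\lambda\ge2(s\Gamma/\delta)^2$.*

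**Example 3.4.** If $p=2$ and $\eta\sim N(0,\tau^2I_m)$, then $\Gamma\le m/\sigma+\sqrt m/\tau$. If $p=1$ and $f(z)\propto e^{-\|z\|_1/\tau}$, then $\Gamma=m/\sigma+1/\tau$.

## 4. The phase transition under Gaussian noise

This section identifies when Theorem 3.2 is optimal and what replaces it otherwise. From now on $p=2$, $\|\cdot\|=\|\cdot\|_2$, and $\eta\sim N(0,\tau^2I_m)$. Set
$$v:=\frac{\sigma^2}{m\tau^2},\qquad I:=\frac12\log\Big(1+\frac1v\Big).$$
We take $v\ge1$, so that the signal is feasible with probability at least $1/2$. For $1\le s\le n$, the worst-case failure probability is
$$\Psi(\lambda):=\sup_{A\in\mathbb R^{m\times n},\ \|x^*\|_0\le s}\mathbb P\big(\|\eta\|\le\sigma\ \text{and}\ \Omega(\lambda)\ne\widehat\Omega(\sigma)\big).$$

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ and $K\ge1$ there are positive constants $c_0,c,C,s_0,m_0$ with the following property. Let $m\ge m_0$, $1\le v\le K$ and $\lambda>0$, and let $\phi$ be convex and satisfy H1.*

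*(i) Suppose that $s\le c_0m$ and $s\log(en/s)\le(I-\varepsilon)m$. Then*
$$\Psi(\lambda)\le C\min\{1,s\Delta/\tau\}.$$
*If also $n\ge s^2$, then $\Psi(\lambda)\ge c\min\{1,s\Delta/\tau\}$.*

*(ii) Suppose that $s_0\le s\le c_0m/\log m$ and $s\log(en/s)\ge(I+\varepsilon)m$. Then*
$$c\min\{1,s\sqrt m\,\Delta/\tau\}\le\Psi(\lambda)\le2\min\{1,s\sqrt m\,\Delta/\tau\}.$$

*The upper bounds do not require convexity. The lower bounds remain true if the event $\Omega(\lambda)\ne\widehat\Omega(\sigma)$ is replaced by $\Omega(\lambda)\cap\widehat\Omega(\sigma)=\emptyset$.*

Substituting $\Delta=\sqrt{2/\lambda}$ gives the optimal order of the parameter for the smooth penalty.

**Corollary 4.2.** *Let $\phi=\phi_2$ and $0<\delta<c$. Up to factors depending only on $\varepsilon$ and $K$, the number $\inf\{\lambda:\Psi(\lambda)\le\delta\}$ equals $s^2/(\tau\delta)^2$ under all the assumptions of Item (i), and $ms^2/(\tau\delta)^2$ under those of Item (ii).*

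The upper bound in Item (ii) follows from Theorem 3.2, because $\Gamma\le2\sqrt m/\tau$. The other three bounds are Propositions 5.2, 6.4 and 6.7.

In their proofs we rescale so that $\tau=1$, and write $\gamma$ for the standard Gaussian measure and its density. Constants and $o(1)$ terms in $m$ depend only on $\varepsilon$ and $K$, and $m$ is always large enough. We use the standard fact that, for $0<\kappa<1$, each of the events $\chi_d^2\ge(1+\kappa)d$ and $\chi_d^2\le(1-\kappa)d$ has probability at most $e^{-\kappa^2d/8}$.

## 5. The upper bound below the transition

Below the transition there are too few supports for any of them to capture much of the noise. We show that every relevant residual then grows at a constant rate when the noise is dilated.

**Lemma 5.1.** *Let $V\subseteq U$ be subspaces, let $\mu\in U$, and let $\theta$ be a unit vector. Put $a:=\operatorname{dist}(\theta,U)^2$ and $r(\rho):=\operatorname{dist}(\mu+\rho\theta,V)$ for $\rho>0$. Wherever $r>0$ and $a(1+\rho^2/r^2)>1$,*
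$$r'(\rho)\ge a(1+\rho^2/r^2)-1.$$

*Proof.* Let $u$ be the projection of $\mu+\rho\theta$ onto $V^\perp$, so that $rr'=\langle u,\theta\rangle$. The vectors $u$ and $\rho\theta$ have the same component in $U^\perp$. Therefore $rr'\ge X_1-X_2$, where
$$X_1:=\rho a,\qquad X_2:=\sqrt{(r^2-\rho^2a)(1-a)}.$$
The Cauchy–Schwarz inequality gives $X_1+X_2\le r$. The claim follows from $X_1^2-X_2^2=\rho^2a-r^2(1-a)$. ∎

**Proposition 5.2.** *If $s\le c_0m$ with $c_0$ small enough, and $s\log(en/s)\le(I-\varepsilon)m$, then $\Psi(\lambda)\le Cs\Delta$.*

*Proof.* We may assume that $s\Delta\le1$. By Lemma 2.2, it suffices to show that $\mathbb P(\sigma<D_j\le\sigma+\Delta)\le C\Delta$ for each $j<s$.

Put $\alpha:=v/(1+v)=e^{-2I}\ge1/2$. The hypothesis forces $\varepsilon<I$. Choose $\kappa\in(0,1/2)$ with $(1+4\kappa)/(1-\kappa)\le e^{\varepsilon/2}$. Then $\alpha_1:=\alpha+2\kappa$ satisfies
$$\alpha_1/(1-\kappa)\le\alpha e^{\varepsilon/2}<1.$$
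For each $S$ with $\sharp S<s$, fix an $s$-dimensional subspace $U_S$ containing $V_S$ and $Ax^*$. Define
$$G:=\{g:\|g\|^2\ge(1-\kappa/4)m,\ \operatorname{dist}(g,U_S)^2\ge(\alpha+\kappa)\|g\|^2\ \text{for all such }S\}.$$

We first treat the case $\eta\in G$. A ray $\{\rho\theta:\rho>0\}$ meets $G$ in a half-line or not at all. Consider a point of this half-line at which $\sigma<D_j<\sigma+\Delta$. Any support attaining the minimum in (2.1) has residual $r\in(\sigma,\sigma+1]$. For large $m$ this gives $\rho^2/r^2\ge(1-\kappa/2)/v$. By Lemma 5.1,
$$r'\ge(\alpha+\kappa)(1-\kappa/2)/\alpha-1\ge\kappa/4.$$
The truncation of $D_j$ to $[\sigma,\sigma+\Delta]$ is therefore a nondecreasing Lipschitz function on the half-line. Its derivative is at least $\kappa/4$ almost everywhere on $\{\sigma<D_j<\sigma+\Delta\}$, so this set has length at most $4\Delta/\kappa$.

The norm $\|\eta\|$ is independent of the direction of $\eta$, and its density is bounded by an absolute constant. Also $\mathbb P(D_j=\sigma+\Delta)=0$. Hence $G$ contributes at most $C\Delta$.

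We next treat the case $\eta\notin G$. Let $G':=\{g:\operatorname{dist}(g,G^c)\le1\}$. Lemma 3.1, applied to $f=\gamma\cdot(1-\operatorname{dist}(\cdot,G^c))_+$, bounds the contribution of $G^c$ by
$$\Delta\,\mathbb E\big[(\sqrt m+\|\eta\|+1)\mathbf 1_{G'}(\eta)\big]\le3\sqrt m\,\Delta\,\gamma(G')^{1/2}. \tag{5.1}$$
For large $m$, every $g\in G'$ satisfies either $\|g\|^2\le(1-\kappa/8)m$ or $\operatorname{dist}(g,U_S)^2\le\alpha_1\|g\|^2$ for some $S$.

For a fixed $S$, the latter event reads $\alpha_1Y-(1-\alpha_1)X\ge0$, with independent $X\sim\chi^2_{m-s}$ and $Y\sim\chi^2_s$. The exponential Markov inequality with parameter $(1-\kappa)/(2\alpha_1)$ bounds its probability by
$$\kappa^{-s/2}\Big(\frac{\alpha_1}{1-\kappa}\Big)^{(m-s)/2}\le\kappa^{-s/2}e^{-(I-\varepsilon/4)(m-s)}\le e^{-(I-\varepsilon/2)m},$$
provided that $c_0$ is small. There are at most $(en/s)^s\le e^{(I-\varepsilon)m}$ supports. Thus $\gamma(G')\le e^{-\kappa^2m/512}+e^{-\varepsilon m/2}$, and (5.1) is at most $\Delta$ for large $m$. ∎

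## 6. The lower bounds

In this section $\phi$ is convex. Put $\bar\sigma:=\sigma+300\sqrt K$, so that $m\le\bar\sigma^2\le2Km$.

Both lower bounds come from matrices made of two parts. In the first part, the squared residual falls in a window of width $w$ and hardly decreases over $J$ further sparsity levels. The second part divides this window into steps of size $O(w/J)$. We reach $w=O(\sqrt m)$ below the transition and $w=O(1)$ above it, with $J+1$ of order $s$ in both cases.

### 6.1. Reduction to plateaus

We begin by showing that one residual close to $\bar\sigma$ is enough.

**Lemma 6.1.** *Let $\|x^*\|_0\le s$ and $0<h\le130\sqrt K$. Suppose that, with probability at least $1/500$, some $k$ satisfies $|r_k-\bar\sigma|\le h$. Then $\Psi(\lambda)\ge c\min\{1,\Delta/h\}$.*

*Proof.* Let $\mathcal E$ be the set of noise vectors $z$ for which such a $k$ exists and $|\|z\|-\sqrt m|\le40$. Since $\mathbb E(\|\eta\|-\sqrt m)^2\le2$, we have $\gamma(\mathcal E)\ge1/500-1/800$.

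For $t\in[\bar\sigma-2h,\bar\sigma+h]$, let $\mathcal E_t$ consist of those $z\in\mathcal E$ with $t<r_k<t+\Delta$ for some $k$. Each $z\in\mathcal E$ belongs to $\mathcal E_t$ for all $t$ in an interval of length $\min\{\Delta,h\}$. Hence some $t$ satisfies
$$\gamma(\mathcal E_t)\ge\tfrac13\gamma(\mathcal E)\min\{1,\Delta/h\}.$$
Moreover, $t\ge\sigma+40\ge\|z\|$ for all $z\in\mathcal E$.

Write $t=e^\zeta\sigma$, so that $0\le\zeta\le430\sqrt{K/m}$, and replace $x^*$ by $e^{-\zeta}x^*$. The data become $e^{-\zeta}(Ax^*+e^\zeta\eta)$. If $e^\zeta\eta\in\mathcal E_t$, then $\|\eta\|\le\sigma$, and by homogeneity some residual lies in $(\sigma,\sigma+\Delta)$. The two solution sets are then disjoint, by Item (iii) of Lemma 2.2.

On $\mathcal E$, the density of $e^\zeta\eta$ with respect to $\gamma$ is
$$\exp\big(-m\zeta+\tfrac12\|z\|^2(1-e^{-2\zeta})\big)\ge\exp(-m\zeta^2-80\sqrt m\,\zeta).$$
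This is bounded below in terms of $K$, which completes the proof. ∎

Our matrices depend on an integer $M\to\infty$, with all dimensions fixed. A *plane with grid $Z$*, where $Z\subset\mathbb R$ is finite and nonempty, consists of two rows and of the columns
$$(M,z)^\top\quad(z\in Z),\qquad(0,1)^\top,$$
extended by zero in all other rows. No other column has a nonzero entry in the first of these rows. The noiseless data in a plane are always $(M,0)^\top$.

Two columns of a plane span it. If the residual stays bounded as $M\to\infty$, one of the columns $(M,z)^\top$ must be used. We call the plane *tight* if exactly one of its columns is used. The coefficient of that column is then $1+O(1/M)$.

**Definition 6.2.** Let $J\ge0$ be an integer and $0<w\le13\sqrt{Km}$. A *$(J,w)$-plateau* is a sequence of matrices with $m-2J$ rows, together with signals and an integer $k_0\ge0$, having the following property. With probability at least $1/200$ over the noise, there is $X\in[\bar\sigma^2-w,\bar\sigma^2]$ such that, as $M\to\infty$,
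$$r_{k_0-1}\to\infty,\qquad\liminf r_{k_0+J}^2\ge X,\qquad\limsup r_{k_0}^2\le X+\frac w{J+1}.$$
Here $r_{-1}:=\infty$.

**Lemma 6.3.** *Suppose that a $(J,w)$-plateau has $(s-2J)$-sparse signals and at most $n-J(m^{1/4}\sqrt{J/w}+4)$ columns. Then*
$$\Psi(\lambda)\ge c\min\{1,(J+1)\sqrt m\,\Delta/w\}.$$

*Proof.* Assume first that $J\ge1$, and let $a:=\sqrt{32w/J}$. The distances from a real number to $a\mathbb Z$ and to $a(\mathbb Z+\frac12)$ add up to $a/2$. So one of these two sets is at distance at least $a/4$ from a standard normal variable with probability at least $1/2$. Let $Z$ be its intersection with $[-m^{1/4}-a,m^{1/4}+a]$.

Take the direct sum of the plateau and $J$ planes with grid $Z$, and add zero columns if necessary. This gives an $m\times n$ matrix and an $s$-sparse signal.

Let $Y_i$ be the squared distance from $Z$ to the noise in the second row of plane $i$. With zero, one or two columns, the best squared residual in that plane tends to $\infty$, $Y_i$ or $0$, respectively. With probability at least $1/2-o(1)$, all $Y_i$ are at most $a^2/4=8w/J$, and at least half of them are at least $a^2/16$. In that case $\sum_iY_i\ge w$. This event is independent of the event in Definition 6.2. Assume that both occur.

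For $0\le j\le J$, let $L_j$ be the sum of the $J-j$ smallest $Y_i$. A bounded residual requires at least $k_0$ columns of the plateau and at least $J$ columns of the new planes. The residuals of the direct sum therefore satisfy
$$X+L_j\le\liminf r^2_{k_0+J+j}\le\limsup r^2_{k_0+J+j}\le X+L_j+\frac w{J+1}.$$
Since $X+L_J\le\bar\sigma^2\le X+L_0$, some $j$ has $|X+L_j-\bar\sigma^2|\le4w/J\le8w/(J+1)$. For all large $M$, some residual is thus within
$$h:=\frac{10w}{(J+1)\sqrt m}\le130\sqrt K$$
of $\bar\sigma$. If $J=0$, the same conclusion follows directly from Definition 6.2.

By Fatou's lemma, the hypothesis of Lemma 6.1 holds for one sufficiently large $M$. ∎

### 6.2. A plateau of width $O(\sqrt m)$

**Proposition 6.4.** *If $s\le m$ and $n\ge s^2$, then $\Psi(\lambda)\ge c\min\{1,s\Delta\}$.*

*Proof.* Let $J:=\lfloor(s-1)/4\rfloor$, $w:=13\sqrt{Km}$ and $d:=m-4J$. Choose $\xi\ge0$ with $\xi^2+d=\bar\sigma^2-w/2$.

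Take $d$ rows, followed by $J$ planes with grid $\{jm^{1/4}/J:j\in\mathbb Z,\ |j|\le J\}$. Add one extra column, with entry $\xi$ in the first of the $d$ rows, entry $M$ in the second row of every plane, and zeros elsewhere. The noiseless data in the first $d$ rows are $\xi e_1$. The whole noiseless data vector is then a combination of $2J+1\le s-2J$ columns.

Let $g$ be the noise in the first $d$ rows and $X:=\|\xi e_1+g\|^2$. This variable has mean $\bar\sigma^2-w/2$ and variance $4\xi^2+2d\le8Km$. By Chebyshev's inequality, $X\in[\bar\sigma^2-w,\bar\sigma^2]$ with probability at least $4/5$.

Put $k_0:=J$. Every plane must be used, so $r_{J-1}\to\infty$. With probability $1-o(1)$, all noise coordinates have modulus at most $m^{1/4}$. Using one column per plane then gives $\limsup r_J^2\le X+w/(J+1)$.

Now suppose that at most $2J$ columns give a bounded residual. If the extra column is used, some plane is tight. The second row of that plane forces the coefficient of the extra column to be $O(1/M)$. Hence $\liminf r_{2J}^2\ge X$, and we have a $(J,w)$-plateau.

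Lemma 6.3 requires at most $J(2J+2)+1+J(J+4)\le(4J+1)^2\le n$ columns in total. Since $J+1\ge s/4$, the result follows. ∎

### 6.3. A plateau of bounded width

We now assume the hypotheses of Item (ii) of Theorem 4.1. The plateau will represent a shifted lattice, for which the squared distance from the noise is concentrated in a bounded window. The main task is to keep $J$ further columns, with arbitrary real coefficients, from reaching points off the lattice.

Fix $0<\kappa\le\min\{1/40,\varepsilon/8\}$ with $\kappa\log(4096e^4/\kappa^2)\le\varepsilon/2$. Put
$$\ell:=\frac ms,\qquad T:=\lfloor\kappa s\rfloor,\qquad B:=\lfloor\kappa\ell\rfloor,\qquad J:=\Big\lfloor\frac{\kappa^2s}{2048}\Big\rfloor,$$
$$q:=s-4T,\qquad d:=m-q-2T-2J.$$
Since $\ell\ge(\log m)/c_0$, we can choose $c_0$ so that $e^{\kappa^2\ell}$ exceeds each fixed power of $m$ needed below. For large $s_0$ and $m_0$ we have
$$J\ge1,\quad6J\le T,\quad4\le\frac qJ\le\frac{4096}{\kappa^2},\quad B\ge32,\quad BT\ge512J\ell,\quad n\ge e^{(I+\varepsilon)\ell}. \tag{6.1}$$

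Split $\mathbb R^d$ into $q$ coordinate blocks whose dimensions $d_i$ differ by at most one. Then $\ell/2\le d_i\le(1+5\kappa)\ell$. Set $\bar v:=\bar\sigma^2/d\in[v,4K]$ and $w:=4\bar v$. The next two lemmas are proved in the Appendix.

**Lemma 6.5.** *There are lattices $\Lambda_i\subset\mathbb R^{d_i}$, a homomorphism $\psi:\prod_i\Lambda_i\to\mathbb Q/\mathbb Z$ with kernel $\Lambda$, a vector $u=(u_1,\dots,u_q)\in\mathbb R^d$, and finite sets $W_i\subset u_i+\Lambda_i$ with the following properties.*

*(i) $N:=q+\sum_i\sharp W_i\le e^{(I+4\kappa)\ell}$.*

*(ii) With probability at least $1/128$, a standard Gaussian vector $g\in\mathbb R^d$ has a nearest point of $u+\Lambda$ in $\prod_iW_i$, and $\operatorname{dist}(g,u+\Lambda)^2\in[\bar\sigma^2-w,\bar\sigma^2]$.*

**Lemma 6.6.** *Let $\bar x\in\{0,1\}^N$ be a random vector with at most $q$ ones. There are matrices $C_1,\dots,C_T\in\{0,1\}^{B\times N}$ and a set $\mathcal T\subset\mathbb Z^B$, with $\sharp\mathcal T\le q^{32}(e^4q/J)^B$, having the following properties.*

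*(i) If $y\in\mathbb R^N$ has at most $2J$ noninteger entries, and $C_\beta y\in\mathbb Z^B$ for all but at most $3J$ indices $\beta$, then $y\in\mathbb Z^N$.*

*(ii) With probability at least $1-2Te^{-B}$, we have $C_\beta\bar x\in\mathcal T$ for every $\beta$.*

**Proposition 6.7.** *Under the hypotheses of Item (ii) of Theorem 4.1, $\Psi(\lambda)\ge c\min\{1,s\sqrt m\,\Delta\}$.*

*Proof.* We construct a $(J,w)$-plateau with $k_0:=q+T$.

*Step 1: the matrix.* Divide $N$ indices into $q$ groups. Group $i$ has one index for each point of $W_i$ and one *special* index. We regard $W_i$ and $u_i$ as lying in $\mathbb R^d$. For a nonspecial index $j$ in group $i$, let $\omega_j$ be its point and let $\psi_j\in[0,1)$ represent $\psi(\omega_j-u_i)$. For a special index, put $\omega_j=0$ and $\psi_j=0$.

On the event of Item (ii) of Lemma 6.5, let $\bar x$ be the indicator of the $q$ indices that make up the nearest point. Otherwise let $\bar x=0$. Apply Lemma 6.6 to this random vector.

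Form $\widetilde C_\beta$ by appending to $C_\beta$ the row $(\psi_j)_j$ and the $q$ unit rows of the special indices. Put
$$\widetilde{\mathcal T}:=\mathcal T\times\{0,\dots,q\}\times\{\mathbf 0_q\}.$$
Choose $\theta_1,\dots,\theta_T\in(0,1)^{B+1+q}$ whose entries, taken together, are algebraically independent over $\mathbb Q$. Let $c_\beta:=\widetilde C_\beta^\top\theta_\beta\in[0,B+2]^N$.

The matrix has $d$ initial rows, one row for each group, and $T$ planes. Plane $\beta$ has the grid
$$\{-M\theta_\beta^\top t+z:\ t\in\widetilde{\mathcal T},\ z\in m^{-1}\mathbb Z,\ |z|\le m^2\},$$
and we label its grid columns by $(t,z)$. There are also $N$ *main columns*. Main column $j$ equals $\omega_j$ in the initial rows, $M$ in the row of its group, $Mc_{\beta j}$ in the second row of plane $\beta$, and zero elsewhere.

The noiseless data are $0$ in the initial rows and $M$ in each group row. The whole noiseless data vector is a combination of the special columns and two columns from each plane. The signal therefore has at most $q+2T\le s-2J$ nonzero entries. By (6.1), the total number of columns required in Lemma 6.3 is at most
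$$N+m^{38}(e^4q/J)^B\le e^{(I+\varepsilon/2)\ell}+e^{3\varepsilon\ell/4}\le n.$$

Let $g$ be the noise in the initial rows and $X:=\operatorname{dist}(g,u+\Lambda)^2$. With probability at least $1/128-o(1)\ge1/200$, the events in Items (ii) of Lemmas 6.5 and 6.6 both occur and all noise coordinates have modulus at most $m^{1/4}$. Fix such a noise vector.

*Step 2: the upper bound at level $k_0$.* Let $j_i$ be the index that $\bar x$ selects in group $i$. The selected point lies in $u+\Lambda$, so $t_\beta:=\widetilde C_\beta\bar x\in\widetilde{\mathcal T}$.

Let $g_i'$ be the noise in the row of group $i$, and $g_\beta''$ the noise in the first row of plane $\beta$. Give column $j_i$ the coefficient $1+g_i'/M$. In plane $\beta$, use one column $(t_\beta,z_\beta)$ with coefficient $1+g_\beta''/M$. The group rows and the first rows of the planes are then fitted exactly. As $M\to\infty$, the fitted value in the second row of plane $\beta$ tends to
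$$z_\beta+\sum_i(g_i'-g_\beta'')c_{\beta j_i}.$$
The sum has modulus at most $2m^{1/4}q(B+2)\le2m^{5/4}$. We can thus choose $z_\beta$ so that this value is within $1/m$ of the noise in that row. Consequently
$$\limsup r_{k_0}^2\le X+T/m^2\le X+w/(J+1).$$

*Step 3: the lower bounds.* A bounded residual requires a column from each group and each plane. Hence $r_{k_0-1}\to\infty$.

Consider any sequence $M\to\infty$ of coefficient vectors with at most $k_0+J$ nonzero entries and bounded residuals. Pass to a subsequence on which the labels of the used columns are fixed. Let $x^M\in\mathbb R^N$ be the coefficients of the main columns, and let $F$ be the set of used indices in groups that use at least two columns.

Then $\sharp F\le2J$, and at most $J$ planes are not tight. The sum of $x^M$ over each group tends to $1$, so each entry outside $F$ tends to $0$ or $1$. If a tight plane $\beta$ uses the column $(t_\beta,z_\beta)$, dividing its second row by $M$ gives
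$$\theta_\beta^\top(\widetilde C_\beta x^M-t_\beta)\to0. \tag{6.2}$$

We need the following claim. Suppose that $y\in\mathbb R^N$ is integer outside $F$, and that $\theta_\beta^\top(\widetilde C_\beta y-t_\beta')=0$ for all tight $\beta$, with integer vectors $t_\beta'$. Then $\widetilde C_\beta y=t_\beta'$ for all but at most $2J$ tight planes, and $y\in\mathbb Z^N$.

To see this, suppose that $\widetilde C_\beta y\ne t_\beta'$ for $e_0$ tight planes. Each of them gives a nontrivial linear relation over the field $\mathbb Q(y)$ among the entries of its own vector $\theta_\beta$. The field $\mathbb Q(y)$ has transcendence degree at most $2J$. Hence
$$T(B+1+q)\le\operatorname{trdeg}_{\mathbb Q}\mathbb Q(y,\theta_1,\dots,\theta_T)\le2J+T(B+1+q)-e_0.$$
Thus $e_0\le2J$, and Item (i) of Lemma 6.6 completes the proof of the claim.

The sequence $x^M$ is bounded. Otherwise, along a subsequence, $x^M/\|x^M\|$ tends to a unit vector $y$ supported in $F$. By (6.2), the claim applies with $t_\beta'=0$ to every real multiple of $y$. All these multiples would be integer vectors, which is impossible.

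We may therefore assume that $x^M\to x$. By the claim, $x\in\mathbb Z^N$. Since $T>3J$, we also have $\widetilde C_\beta x\in\widetilde{\mathcal T}$ for some $\beta$. So the special entries of $x$ vanish and $\sum_jx_j\psi_j\in\mathbb Z$. As every group sum of $x$ equals $1$, it follows that
$$\sum_jx_j\omega_j\in u+\Lambda.$$
The limiting squared residual in the initial rows is thus at least $X$. This proves $\liminf r_{k_0+J}^2\ge X$.

Finally, apply Lemma 6.3 with $w\le16K$ and $J+1\ge\kappa^2s/2048$. ∎

Both lower bounds were obtained through Lemma 6.1, whose proof produces disjoint solution sets. This completes the proof of Theorem 4.1.

## 7. A numerical illustration

The example in [18, Section 7] has $m=4$, $s=2$, $\sigma=3.6$ and $\phi=\phi_2$. The residuals reported there are $r_0=21.2106$, $r_1=4.0502$ and $r_2=3.3363$. Item (ii) of Lemma 2.2 gives exactness for $\Delta<0.4502$, that is, for $\lambda>9.868$. This agrees with the threshold found in [18].

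Now suppose that nothing is known about $A$, and that the noise is Gaussian with $\tau=1.8$. Then $\Gamma\le20/9$. By Corollary 3.3, the choice $\lambda=4000$ has failure probability at most $0.1$ for every matrix with four rows, however many columns it has.

## 8. Conclusions

The data-dependent threshold in the exact penalty theorem of [18] can be replaced, at any prescribed confidence, by an explicit number that does not involve the matrix or the signal. For Gaussian noise we have found the optimal order of this number on both sides of a sharp transition. For the smooth penalty, the two orders differ by a factor of $m$.

The lower bounds use badly conditioned matrices, so smaller parameters may suffice for special classes of matrices. We have not determined the behavior inside the critical window, the optimal order outside the ranges of $s$ and $n$ in Theorem 4.1, or whether Theorem 3.2 is sharp for $p=1$.

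## 9. Appendix: proofs of the auxiliary lemmas in Section 6.3

### 9.1. Proof of Lemma 6.5

We use Siegel's mean value theorem [15]. In each dimension at least $2$ and for each $V>0$, there is a random lattice $L$ of covolume $V$ such that $\mathbb E\sum_{z\in L\setminus\{0\}}f(z)=V^{-1}\int f$ for every Borel function $f\ge0$. Random sublattices of prime index and uniform random shifts are standard tools in lattice coding [3, 9].

Take independent lattices $\Lambda_i$ of this kind, with covolumes $V_i:=(2\pi e\bar v)^{d_i/2}e^{-\kappa d_i}$. Put $\Lambda_0:=\prod_i\Lambda_i$ and $V_0:=\prod_iV_i$. Let $\mathcal V$ be the volume of the ball of radius $\bar\sigma$ in $\mathbb R^d$. Stirling's formula gives
$$\mathcal V\ge(2\pi e\bar v)^{d/2}/d=V_0e^{\kappa d}/d. \tag{9.1}$$
Comparison with a Gaussian integral shows that, for every $a>0$, a ball of radius $r$ in $\mathbb R^k$ has volume at most
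$$(2\pi a)^{k/2}e^{r^2/(2a)}. \tag{9.2}$$

Choose a prime $P\in[16\mathcal V/V_0,32\mathcal V/V_0]$. Let $\psi:\Lambda_0\to P^{-1}\mathbb Z/\mathbb Z$ be a uniformly random homomorphism. Its kernel $\Lambda$ has covolume at most $32\mathcal V$.

Let $Y$ be uniform on the ball of radius $\bar\sigma$, independent of $g$ and of these choices. Subscripts on $Y$ and $g$ denote blocks. Consider the events

- (a) $\|Y_i\|^2<(1-\kappa)\bar vd_i$ for some $i$;
- (b) $\|g_i-Y_i\|^2>(1+\kappa)(1+\bar v)d_i$ for some $i$;
- (c) $\|Y-z\|\le\|Y\|$ for some $z\in\Lambda\setminus\{0\}$;
- (d) $\|Y\|^2<\bar\sigma^2-w$.

By (9.1), the density of $Y$ is at most $d$ times that of $N(0,\bar vI_d)$. So (a) and (b) have total probability at most $2dq\,e^{-\kappa^2\ell/16}=o(1)$. Event (d) has probability $(1-4/d)^{d/2}\le e^{-2}$.

To treat (c), fix a value $Y=y$ for which (a) does not occur. We count the nonzero $z\in\Lambda_0$ with $\|y-z\|\le\|y\|$ according to their set $S$ of nonzero blocks. By Siegel's theorem, the expected count for $S$ is the volume of a ball of radius $\|y_S\|$ in those blocks, divided by $\prod_{i\in S}V_i$. For the full set of blocks this is at most $\mathcal V/V_0$. For any $S$, (9.2) bounds it by $\prod_{i\in S}a_i$, where
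$$a_i:=\exp\Big(\frac{\|y_i\|^2}{2\bar v}-\frac{d_i}2+\kappa d_i\Big)\ge e^{\kappa\ell/4},\qquad\prod_{i=1}^qa_i\le e^{\kappa d}.$$
The proper subsets together contribute at most
$$e^{\kappa d}\big((1+e^{-\kappa\ell/4})^q-1\big)\le e^{\kappa d}/d\le\mathcal V/V_0.$$

Each $z\notin P\Lambda_0$ lies in $\Lambda$ with probability $1/P$. Such vectors therefore cause (c) with probability at most $2\mathcal V/(PV_0)\le1/8$. If a vector of $P\Lambda_0$ causes (c), some $\Lambda_i$ has a nonzero vector of length at most $2\bar\sigma/P$. As $V_i\ge1$, Siegel's theorem bounds the probability of this by $\sum_i(4\bar\sigma/P)^{d_i}=o(1)$.

Call $(g,Y)$ *good* if none of (b), (c), (d) occurs. We can now fix the lattices and $\psi$ so that $(g,Y)$ is good with probability at least $1/2$.

Let $u$ be uniform on a fundamental domain of $\Lambda$, independent of $g$, and let $\omega$ be the point of $u+\Lambda$ nearest to $g$. Then $Y':=g-\omega$ is uniform on the Voronoi cell of $\Lambda$ and independent of $g$. The second component of a good pair lies in both the ball and this cell. Comparing the two uniform densities, we see that $(g,Y')$ lies in the set of good pairs with probability at least $1/64$.

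Define
$$W_i:=\{z\in u_i+\Lambda_i:\|z\|^2\le(1+\kappa)(1+\bar v)d_i\}.$$
When $(g,Y')$ is good, the event in Item (ii) occurs. Since $u_i$ is uniform modulo $\Lambda_i$, (9.2) gives
$$\mathbb E\,\sharp W_i\le\big((1+\kappa)(1+1/\bar v)\big)^{d_i/2}e^{\kappa d_i}\le e^{(I+3\kappa/2)d_i}\le e^{(I+7\kappa/2)\ell}.$$
Here we used $\bar v\ge v$, $I\le\frac12\log2$ and $d_i\le(1+5\kappa)\ell$.

By Markov's inequality, $\sum_i\sharp W_i\le128q\,e^{(I+7\kappa/2)\ell}$ outside an event of probability at most $1/128$. Some $u$ therefore satisfies both this bound and Item (ii). Item (i) follows from $129q\le e^{\kappa\ell/2}$. ∎

### 9.2. Proof of Lemma 6.6

We use random parity checks of different densities to detect vectors of different weights, as is done for binary codes in [5]; see also [10]. The row-by-row rank argument is in the style of [7].

Put $\rho_a:=1/2$ for $1\le a\le32$, and $\rho_a:=\min\{1/2,B/(4aJ)\}$ for $32<a\le B$. Choose all entries of the matrices $C_\beta$ independently of each other and of $\bar x$. An entry in row $a$ equals $1$ with probability $\rho_a$.

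We first consider Item (i). Take a set $\mathcal B$ of at least $T-3J\ge T/2$ indices $\beta$, and a set $F$ of $f$ columns, where $1\le f\le2J$. Stack the matrices $C_\beta$ for $\beta\in\mathcal B$ and restrict them to $F$. Call $F$ *defective* for $\mathcal B$ if the greatest common divisor of the $f\times f$ minors is not $1$.

If there is no defective set, Item (i) holds. Indeed, if $F$ is the set of noninteger entries of $y$, Cramer's rule shows that the product of $y_F$ with each minor is an integer vector. Bézout's identity then makes $y_F$ an integer vector, so $F$ is empty.

Suppose that $F$ is a minimal defective set. Each minor has modulus at most $f!$. Hence all minors vanish modulo some prime $\mathfrak p\le\max\{2,f!\}\le N^f$. By minimality, the kernel modulo $\mathfrak p$ contains a vector with support exactly $F$.

We bound the probability of this last event for fixed $\mathcal B$, $F$ and $\mathfrak p$. Call row $a$ *useful* if $2\rho_af\ge1$. Each $C_\beta$ has at least
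$$\max\{32,\lfloor Bf/(2J)\rfloor\}\ge16+Bf/(8J)$$
useful rows. By (6.1) and $\log N\le\ell$, the stack has $L\ge8T+32f\log N$ useful rows.

Write each entry of row $a$ as the product of a Bernoulli$(2\rho_a)$ variable and an independent fair bit. This shows that a useful row has nonzero product modulo $\mathfrak p$ with any fixed vector of support $F$ with probability at least $(1-e^{-1})/2\ge1/4$.

Expose the useful rows one at a time. As long as the kernel of the exposed rows contains a vector of support $F$, the next row lowers its dimension with conditional probability at least $1/4$. The dimension can drop at most $f$ times. The event in question therefore has probability at most
$$\mathbb P\big(\operatorname{Bin}(L,1/4)\le f\big)\le2^f(7/8)^L\le2^fe^{-T}N^{-4f}.$$
There are at most $2^T$ sets $\mathcal B$, at most $N^f$ sets $F$ of size $f$, and at most $N^f$ primes. Since $N\ge4$, a defective set exists with probability at most $\sum_{f\ge1}N^{-f}<1/2$.

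We now consider Item (ii). By (6.1), $q\rho_a\ge1$ for all $a$. Let
$$\mathcal T:=\Big\{t\in\mathbb Z_{\ge0}^B:\sum_a\frac{t_a}{q\rho_a}\le3B\Big\}.$$
Given $\bar x$, the entries $t_a$ of $C_\beta\bar x$ are independent binomial variables, and
$$\mathbb E\,e^{t_a/(q\rho_a)}\le\exp\big(q\rho_a(e^{1/(q\rho_a)}-1)\big)\le e^2.$$
Thus $\mathbb P(C_\beta\bar x\notin\mathcal T)\le e^{-B}$. By a union bound and Markov's inequality, the random matrices satisfy Item (ii) with probability at least $1/2$. Some choice of matrices therefore satisfies both items.

Finally,
$$\sharp\mathcal T\le e^{3B}\prod_a\big(1-e^{-1/(q\rho_a)}\big)^{-1}\le e^{3B}\prod_a(1+q\rho_a)\le e^{3B}q^{32}\prod_{a=1}^B\frac{qB}{2aJ}\le q^{32}\Big(\frac{e^4q}J\Big)^B.\qquad∎$$
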